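\documentclass[fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\Hol}{\mathcal H}
\newcommand{\PO}{\Psi_{\mathcal O}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf Global Observability Conditions for Sensorless Electric Drives with Analytic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observability vector criterion of Koteich, Duc, Maloum and Sandou is a sufficient condition for the local observability of a synchronous machine at constant speed. This paper gives global conditions for the same unsaturated machines, with known electrical parameters but unknown inertia, viscous friction and time-varying load. If the voltages and loads are holomorphic within a distance $\rho$ of some instant, two motions that produce the same currents differ in speed at that instant by at most $\Gamma(1/4)^4/(2\pi^2\rho)$, or half of this for a reluctance machine. The bound is attained for every interior-magnet, reluctance and wound-rotor machine. If the voltages and loads are entire, for instance constant or band-limited, the speed is unique, and a necessary and sufficient condition on the observability vector gives all position ambiguities. Reluctance machines with identically zero current and wound-rotor machines with identically zero active flux are excluded. For the induction machine with known parameters and unknown constant load, every non-constant entire voltage distinguishes all states.
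\end{abstract}

\section{Introduction}

A sensorless drive has to recover the motion of its rotor from electrical measurements. No algorithm can do so if two different motions produce the same currents under the same voltages. It is therefore important to know when such pairs exist, and how far apart the two motions can be. Both questions are studied here for synchronous machines (SMs), and the first one for the induction machine (IM).

The SMs considered are the wound-rotor machine (WRSM), including its hybrid-excited version, the interior and surface permanent magnet machines (IPMSM and SPMSM), and the reluctance machine (SyRM).

\subsection{State of the art}

Most available conditions come from the rank criterion of \cite{HK}; see \cite{CdW} for the IM and \cite{Vac} for AC drives. The closest work to the present one is \cite{K}. Its Proposition 3.1 states that an SM at constant speed $\omega$ is locally observable if
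\begin{equation}\label{old}
\frac{d\theta_{\mathcal O}}{dt}\neq\omega,
\end{equation}
where $\theta_{\mathcal O}$ is the angle of an \emph{observability vector} in the rotor frame. This condition uses first derivatives of the currents. It is local and only sufficient, and for the WRSM it involves an approximation. The same paper gives a sufficient condition of the same kind for the IM with unknown constant load.

On the global side, the SPMSM is well understood: its position is determined as soon as the rotor moves, and flux observers are available \cite{Pou,O11}. For the IPMSM, \cite{Li} shows that global observability fails, with at most four indistinguishable pairs of speed and position. A globally convergent observer is given in \cite{O21} under persistent excitation and a bound on the saliency. For the IM, \cite{IR} derives the dynamics of indistinguishable trajectories and shows that global observability fails. The steady states at zero stator frequency are unobservable for a very large class of models \cite{BMR}.

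Thus bad inputs exist. Generic smooth inputs distinguish all distinguishable states of an analytic system \cite{Sus}, but this does not decide the case of a given constant or sinusoidal voltage.

\subsection{Paper contribution}

This paper relates the ambiguity of a drive to the complex singularities of its inputs. Of particular interest are \emph{entire} inputs, which have no singularity. They include constants, polynomials, finite sums of sinusoids and band-limited signals. The observation interval may be arbitrarily short, so the voltage of an ideal inverter between two switchings is included too.

In the first two results, the mechanical parameters and the load are unknown. A SyRM with identically zero current and a WRSM with identically zero active flux are excluded.
\begin{itemize}
\item If voltages and loads are holomorphic in a disc of radius $\rho$, the speed of an SM at its center is determined up to $8.754/\rho$, whatever the parameters and the operating point. The optimal constant is found for the IPMSM, the SyRM and the WRSM (Theorem \ref{speed}).
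\item If voltages and loads are entire, the speed is unique, and \eqref{old} is replaced by a global, necessary and sufficient condition, without approximation (Theorem \ref{position}). A moving IPMSM then has at most one false position, and only on an explicit family of trajectories. Under a constant voltage it has none.
\item For the constant-speed model of \cite{K} with constant voltage, the rank criterion with derivatives of all orders is decided exactly. At nonzero speed it holds unless the stator current and the excitation both vanish identically (Proposition \ref{rank}).
\item For the IM model of \cite{K}, every non-constant entire voltage distinguishes all states. The exceptions for constant voltages are listed (Theorem \ref{IM}).
\end{itemize}

Three ingredients are borrowed from the drives literature. The fact that the measurements determine the flux up to a constant underlies flux observers such as \cite{O11}. The study of the dynamics of a pair of trajectories follows \cite{IR}. A space vector and its conjugate are treated as independent variables, as in \cite{BMR}. The new step is to prove that, apart from degenerate cases, an indistinguishable pair continues to complex time as far as its inputs do. Classical theorems of Picard, Landau and Borel then apply.

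Section 2 recalls these tools. SMs are treated in Section 3 and the IM in Section 4. The modeling assumptions are those of \cite{K}: no saturation, sinusoidal windings, known constant electrical parameters and exact measurements.

\section{Observability analysis with analytic inputs}

The instant of observation is taken as $t=0$. Identities between real signals, and the word ``constant'', refer to a neighborhood of this instant. For $0<\rho\le\infty$, let $D_\rho=\{t\in\mathbb C:|t|<\rho\}$.

\begin{definition}[Class $\Hol_\rho$]
A signal is of class $\Hol_\rho$ if each of its real components coincides near $0$ with a function holomorphic in $D_\rho$. Signals of class $\Hol_\infty$ are called entire.
\end{definition}

\begin{lemma}[Continuation]\label{cont}
Let $F$ be holomorphic on $D_\rho\times\mathbb C^N$, and let $x$ solve $\dot x=F(t,x)$ near $0$. Suppose that $x$ is bounded on every disc $D_r$, $r<\rho$, to which it extends holomorphically. Then $x$ extends holomorphically to $D_\rho$.
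\end{lemma}

\begin{proof}
Suppose that the Taylor series of $x$ has radius of convergence $r<\rho$. The graph of $x$ over $D_r$ lies in a compact subset of $D_\rho\times\mathbb C^N$. By Cauchy's existence theorem, $x$ continues to a disc of fixed radius about every point of $D_r$. It has therefore no singularity on $|t|=r$, a contradiction.
\end{proof}

Picard's theorem states that an entire function omitting $0$ and $1$ is constant. Its sharp quantitative form involves the number
\[
A=\frac{\Gamma(1/4)^4}{4\pi^2}=4.3768\ldots
\]

\begin{theorem}[Landau's theorem in sharp form, \cite{Hem,Jen}]\label{landau}
Let $\rho<\infty$, and let $f$ be holomorphic in $D_\rho$ and omit $0$ and $1$. Then
\[
\rho\,|f'(0)|\le 2|f(0)|\,\big(\big|\log|f(0)|\big|+A\big).
\]
Equality holds if $f$ is a universal covering of $\mathbb C\setminus\{0,1\}$ with $f(0)=-1$.
\end{theorem}

The last tool is a standard lemma of Borel type.

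\begin{lemma}\label{borel}
Let $Y$ be a non-constant entire function without zeros, and let $h=\dot Y/Y$. If $\sum_{k=0}^N B_kY^k\equiv0$, where each $B_k$ is a polynomial in $h$ and $\dot h$ with constant coefficients, then every $B_k$ vanishes identically in $t$.
\end{lemma}

\begin{proof}
In Nevanlinna's notation, the lemma on the logarithmic derivative \cite[Theorem 3.1]{Hay} states that $m(r,Y^{(k)}/Y)=o(T(r,Y))$ as $r\to\infty$ outside a set of finite measure. The functions $h$ and $\dot h=\ddot Y/Y-h^2$ are entire, so $T(r,B_k)=o(T(r,Y))$ in the same sense. If the claim fails, one may assume $B_N\not\equiv0$ and $N\ge1$. Cauchy's bound on roots gives $|Y|\le1+\max_{k<N}|B_k/B_N|$. By the first main theorem, $T(r,Y)=m(r,Y)\le\sum_kT(r,B_k)+O(1)$, a contradiction.
\end{proof}

\section{Global observability of synchronous machines}

\subsection{SM model}

For a stator quantity with components $x_\alpha,x_\beta$, write $x=x_\alpha+jx_\beta$ and $x^*=x_\alpha-jx_\beta$. When the components become complex, $x^*$ is no longer the conjugate $\bar x$. Let $i$ be the stator current, $i_f$ the field current and $\theta$ the electrical position. Put
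\begin{gather*}
z=e^{j\theta},\qquad i_d+ji_q=i/z,\qquad i_d-ji_q=i^*z,\\
L_d=L_0+L_2>0,\qquad L_q=L_0-L_2>0,\qquad L_\Delta=2L_2.
\end{gather*}
With $\psi_r\ge0$ the magnet flux, the excitation flux and the active flux \cite{Bol} are
\[
\psi_e=\psi_r+M_fi_f,\qquad \psi_a=L_\Delta i_d+\psi_e .
\]
The stator and field fluxes are
\begin{subequations}\label{flux}
\begin{align}
\psi&=L_0i+L_2z^2i^*+\psi_ez=L_qi+\psi_az,\\
\psi^*&=L_0i^*+L_2z^{-2}i+\psi_e/z=L_qi^*+\psi_a/z,\\
\psi_f&=L_fi_f+M_fi_d .
\end{align}
\end{subequations}
For the WRSM, $M_f\ne0$ and $L_dL_f>M_f^2$, while $\psi_r$ and $L_\Delta$ may be zero or not. For the brushless machines, all field variables are deleted and $\psi_e=\psi_r$. These are the IPMSM ($\psi_r>0$, $L_\Delta\ne0$), the SPMSM ($\psi_r>0$, $L_\Delta=0$) and the SyRM ($\psi_r=0$, $L_\Delta\neq0$).

Let $\I=(i_\alpha,i_\beta,i_f)$, $\V=(v_\alpha,v_\beta,v_f)$ and $\Lambda(\theta,\I)=(\psi_\alpha,\psi_\beta,\psi_f)$. The dynamics are
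\begin{subequations}\label{sm}
\begin{align}
\dot\Lambda&=\V-\mathfrak R\,\I,\qquad \mathfrak R=\operatorname{diag}(R_s,R_s,R_f)>0,\label{elec}\\
\dot\theta&=\omega,\qquad \dot\omega=nT_m-b\omega-\ell(t),\qquad T_m=\psi_\alpha i_\beta-\psi_\beta i_\alpha=\psi_ai_q.\label{mech}
\end{align}
\end{subequations}
The signals $\V$ and $\I$ are known. The real constants $n$ and $b$ represent inverse inertia and viscous friction, and $\ell$ is the scaled load torque. All three are unknown. The model of \cite{K} is the case $n=b=0$, $\ell\equiv0$.

\begin{definition}[Twins]
An \emph{$\Hol_\rho$-trajectory} is a real solution of \eqref{flux}--\eqref{sm} near $0$, for some $n,b$ and some $\V,\ell$ of class $\Hol_\rho$. A \emph{twin} of it is an $\Hol_\rho$-trajectory of the same machine with the same $\V$ and $\I$, whose position is a different function modulo $2\pi$. The twin may have its own $n$, $b$ and $\ell$. Twins are counted by their position modulo $2\pi$.
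\end{definition}

\begin{definition}[Energized trajectory]
Every trajectory of an IPMSM or SPMSM is called energized. A trajectory of a SyRM is energized if $i\not\equiv0$, and a trajectory of a WRSM if $\psi_a\not\equiv0$.
\end{definition}

In particular, any trajectory that produces some torque is energized. All $\Hol_\rho$-trajectories are analytic near $0$. By \eqref{elec}, two positions $\theta_1,\theta_2$ compatible with the same measurements satisfy
\begin{equation}\label{offset}
\psi_1-\psi_2=c,\qquad \psi_1^*-\psi_2^*=\bar c,\qquad \psi_{f1}-\psi_{f2}=c_f,
\end{equation}
for constants $c\in\mathbb C$ and $c_f\in\mathbb R$. Here the index $k$ means evaluation at $(\theta_k,\I)$. For brushless machines, \eqref{offset} reads
\begin{subequations}
\begin{align}
L_2(z_1^2-z_2^2)\,i^*+\psi_r(z_1-z_2)&=c,\label{b1}\\
L_2(z_1^{-2}-z_2^{-2})\,i+\psi_r(z_1^{-1}-z_2^{-1})&=\bar c.\label{b2}
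\end{align}
\end{subequations}

\subsection{Continuation of twins to complex time}

The inductance matrix $\partial\Lambda/\partial\I$ has the constant nonzero determinant $L_q(L_dL_f-M_f^2)$, or $L_dL_q$ in the brushless case. Hence $\I$ is an entire function of $(\Lambda,\theta)$. Moreover, for every $K_0>1$ there is a constant $C$ such that, for complex arguments,
\begin{equation}\label{annulus}
|\I|\le C(1+|\Lambda|)\qquad\text{if }K_0^{-1}\le|z|\le K_0 .
\end{equation}
In general $C$ grows with $K_0$. The next lemma shows that the presence of a second position removes this dependence.

\begin{lemma}\label{est}
Fix $c\ne0$ and $c_f$. There are constants $C,K$ such that every complex solution $(\I,\theta_1,\theta_2)$ of \eqref{offset} satisfies
\[
|i|+|i^*|\le C(1+|\Lambda_1|),
\]
and, for the WRSM, $|i_f|\le C(1+|\Lambda_1|)$ whenever $|\psi_{f1}|\ge K$.
\end{lemma}

\begin{proof}
\emph{Brushless machines.} If the claim fails, there is a sequence of solutions with $N=\max(|i|,|i^*|)\to\infty$ and $\Lambda_1=o(N)$. Then also $\Lambda_2=o(N)$. The equations are preserved by exchanging $(i,z_k,\psi_k,c)$ with $(i^*,1/z_k,\psi_k^*,\bar c)$, and by exchanging the indices while changing the sign of $c$. Along a subsequence, one may therefore assume that $|i|=N$, that $|z_1|\ge|z_2|$, and that both $z_k$ converge on the Riemann sphere.

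A finite nonzero limit contradicts \eqref{annulus}. The limit $0$ gives $\psi_k/i\to L_0\ne0$, which is also impossible. Thus $z_1,z_2\to\infty$, and \eqref{b2} and \eqref{b1} give
\[
L_2(z_2^2-z_1^2)\,i=(\bar c+o(1))\,z_1^2z_2^2,\qquad
L_2(z_1^2-z_2^2)\,i^*=O(|z_1|).
\]
The first relation implies $|z_2|^2=O(N)$, so $z_2=o(N)$. Dividing the second by the first gives $z_2^2\,i^*/i=O(1/|z_1|)$. Therefore
\[
\psi_2=L_0i+L_2z_2^2i^*+\psi_rz_2=L_0i+o(N),
\]
which contradicts $\Lambda_2=o(N)$.

\emph{WRSM.} By \eqref{flux} and \eqref{offset},
\[
\psi_{a2}z_2=\psi_{a1}z_1-c,\qquad \psi_{a2}/z_2=\psi_{a1}/z_1-\bar c,\qquad \psi_{a2}=\psi_{a1}-g,
\]
where $g=L_\Delta c_f/M_f$. Comparing the product of the first two equations with the square of the third gives
\[
\psi_{a1}\,(\bar cz_1+c/z_1-2g)=|c|^2-g^2 .
\]
Choose $K_0$ so large that the bracket has modulus at least $\frac12|c|\max(|z_1|,|z_1|^{-1})$ outside the annulus $K_0^{-1}\le|z_1|\le K_0$. Inside this annulus, \eqref{annulus} proves both claims. Outside it, $\psi_{a1}z_1$, $\psi_{a1}/z_1$ and $\psi_{a1}$ are bounded by a constant, and the bound on $i$ and $i^*$ follows from \eqref{flux}. Finally,
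\[
M_f\psi_{a1}-L_\Delta\psi_{f1}=(M_f^2-L_\Delta L_f)\,i_f+M_f\psi_r .
\]
If $M_f^2\ne L_\Delta L_f$, this gives the bound on $i_f$. Otherwise $L_\Delta\ne0$, so $\psi_{f1}$ is bounded outside the annulus, and it suffices to take $K$ larger than that bound.
\end{proof}

\begin{proposition}\label{ext}
Let $\theta_1$ be the position of an $\Hol_\rho$-trajectory. Let $\theta_2$ be either the position of a twin, or $\theta_1$ minus a real constant. If \eqref{offset} holds with $c\ne0$, then $\theta_1$, $\theta_2$ and $\I$ are of class $\Hol_\rho$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{cont} to \eqref{sm} in the variables $(\Lambda_k,\theta_k,\omega_k)$, with $k=1,2$ in the first case and $k=1$ in the second. Suppose that the solution is holomorphic in $D_r$, $r<\rho$. The equality of the currents and the relations \eqref{offset} hold throughout $D_r$ by the identity theorem. The voltages and loads are bounded there.

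Along a radius of $D_r$, parametrized by its length $s$, consider the locally Lipschitz function
\[
W=1+|\psi_1|+|\psi_1^*|+\max(|\psi_{f1}|,K),
\]
without the last term for a brushless machine. That term is locally constant where $|\psi_{f1}|<K$. Lemma \ref{est} and \eqref{elec} thus give $dW/ds\le C'W$ almost everywhere, with $C'$ independent of the radius.

By Gronwall's inequality, $\Lambda_1$ is bounded in $D_r$. So are $\Lambda_2$, the stator current and, consequently, both torques. Equation \eqref{mech} is now linear in $(\theta_k,\omega_k)$ with bounded forcing, so these variables are bounded too. Lemma \ref{cont} concludes the proof.
\end{proof}

\subsection{Speed observability}

\begin{theorem}\label{speed}
Consider an energized $\Hol_\rho$-trajectory of an SM and any twin of it. If $\rho=\infty$, then $\theta_1-\theta_2$ is constant. If $\rho<\infty$, then
\begin{equation}\label{bound}
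|\omega_1(0)-\omega_2(0)|\le
\begin{cases}
A/\rho&\text{for the SyRM},\\
2A/\rho&\text{for the other SMs}.
\end{cases}
\end{equation}
For every IPMSM, SyRM and WRSM, every finite $\rho$ and every prescribed $n,b$, equality is attained for suitable voltages and loads of class $\Hol_\rho$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Suppose first that $c\ne0$. By Proposition \ref{ext}, $f=z_1/z_2$ is holomorphic and has no zero in $D_\rho$. It omits $1$, because $z_1=z_2$ at any complex time would give $c=0$. For the SyRM, \eqref{b1} shows that $f^2$ omits $1$ as well.

Suppose now that $c=0$, so that $\psi_{a1}z_1=\psi_{a2}z_2$. If $\psi_{a1}\not\equiv0$, then $z_1/z_2$ is real on a real interval, and $\theta_1-\theta_2$ is constant. Otherwise $\psi_{a1}\equiv\psi_{a2}\equiv0$, and the machine is brushless since the trajectory is energized. As $z_1\not\equiv z_2$, equation \eqref{b1} gives
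\begin{equation}\label{czero}
L_2(z_1+z_2)\,i^*+\psi_r\equiv0 .
\end{equation}
For the SyRM this means $z_1\equiv-z_2$, and $\theta_1-\theta_2$ is again constant. For $\psi_r>0$, note that both torques vanish and that $L_q\,di/dt=v-R_si$. Hence $\theta_1$, $\theta_2$ and $i$ solve linear equations with constant coefficients, and are of class $\Hol_\rho$. Then \eqref{czero} holds in $D_\rho$, and $-f$ omits $0$ and $1$.

In all cases, either $\theta_1-\theta_2$ is constant, or one of $f$, $-f$ (for the SyRM, $f^2$) is holomorphic in $D_\rho$ and omits $0$ and $1$. Since $|f(0)|=1$ and $|f'(0)|=|\omega_1(0)-\omega_2(0)|$, Picard's theorem and Theorem \ref{landau} give the first two claims.

\emph{Sharpness.} Let $\varphi:D_\rho\to\mathbb C\setminus2\pi\mathbb Z$ be the universal covering with $\varphi(0)=\pi$ and $\varphi'(0)>0$. By uniqueness and symmetry, $\varphi$ is real on the real axis. The function $E=e^{j\varphi}$ is a universal covering of $\mathbb C\setminus\{0,1\}$ with $E(0)=-1$. Hence $\varphi'(0)=2A/\rho$. Take
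\begin{align*}
\text{IPMSM:}\quad&\theta_1=\varphi,&&\theta_2=0,&&i^*=\frac{\psi_r}{L_2(1-E)},&&i=\frac{\psi_r}{L_2(1-E^{-1})};\\
\text{SyRM:}\quad&\theta_1=\varphi/2,&&\theta_2=0,&&i^*=\frac1{E-1},&&i=\frac1{E^{-1}-1};\\
\text{WRSM:}\quad&\theta_1=\varphi/2,&&\theta_2=-\varphi/2,&&i^*=i=0,&&\psi_e=\frac1{\sin(\varphi/2)}.
\end{align*}
The components of $\I$ are holomorphic in $D_\rho$ and real on the real axis. Substitution gives \eqref{offset} with $c=-2\psi_r$, $c=L_2$ and $(c,c_f)=(2j,0)$, respectively. Define $\V$ by \eqref{elec}, and $\ell_1,\ell_2$ by \eqref{mech}. These signals are of class $\Hol_\rho$, and the resulting energized twins give equality in \eqref{bound}.
\end{proof}

\begin{remark}
The word ``energized'' cannot be deleted: if $i\equiv0$ and $\psi_e\equiv0$, every motion gives the same measurements. The examples above also show that analytic inputs with finite $\rho$ do not ensure a unique speed.
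\end{remark}

\subsection{The global observability vector condition}

Define the observability vector, in the rotor frame, by
\[
\PO=\psi_a+jL_\Delta i_q=L_\Delta i/z+\psi_e .
\]
For brushless machines this is the vector of \cite{K}. For the WRSM, the leakage factor $\sigma_\Delta$ that multiplies the $q$ component in \cite{K} is absent. For a real constant $\delta$, consider the condition
\begin{equation}\tag{$\mathrm C_\delta$}
\begin{cases}
e^{-j\theta}\,(\PO\cos\delta-j\psi_e\sin\delta)\ \text{ is constant},\\
i_d\sin\delta+i_q\cos\delta\ \text{ is constant (WRSM only)}.
\end{cases}
\end{equation}

\begin{theorem}\label{position}
The twins of an energized $\Hol_\infty$-trajectory of an SM are exactly the motions $\theta-2\delta$, $0<\delta<\pi$, for which $(\mathrm C_\delta)$ holds. In particular, the motion is uniquely determined among $\Hol_\infty$-trajectories if and only if $(\mathrm C_\delta)$ fails for all $\delta\in(0,\pi)$. The same statements hold within the constant-speed model.
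\end{theorem}

\begin{proof}
By Theorem \ref{speed}, a twin has the form $\theta_2=\theta-2\delta$ with $0<\delta<\pi$. For such a position and $\theta_1=\theta$, equations \eqref{flux} give
\begin{align}
\psi_1^*-\psi_2^*&=L_2z^{-2}(1-e^{4j\delta})\,i+\psi_ez^{-1}(1-e^{2j\delta})\notag\\
&=-2j\,e^{2j\delta}\sin\delta\;z^{-1}(\PO\cos\delta-j\psi_e\sin\delta),\label{cdelta}\\
\psi_{f1}-\psi_{f2}&=2M_f\sin\delta\,(i_d\sin\delta+i_q\cos\delta).\notag
\end{align}
Thus \eqref{offset} is equivalent to $(\mathrm C_\delta)$, which proves necessity.

Conversely, under $(\mathrm C_\delta)$, the position $\theta_2$ satisfies \eqref{elec} with the same $\V$ and $\I$. It satisfies \eqref{mech} with the same $n,b$ and the load $\ell_2=\ell-n\im(\bar c\,i)$. This load is entire: trivially if $c=0$, and by Proposition \ref{ext} otherwise. In the constant-speed model it is zero.
\end{proof}

The condition can be solved for each type of machine. The statements on the SPMSM are known and are included for completeness.

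\begin{corollary}[Moving rotor]\label{moving}
Consider an energized $\Hol_\infty$-trajectory with $\omega\not\equiv0$.
\begin{itemize}
\item An SPMSM has no twin.
\item An IPMSM has a twin if and only if
\begin{equation}\label{circle}
\PO=js+\gamma e^{j\theta}
\end{equation}
for constants $s\in\mathbb R\setminus\{0\}$ and $\gamma\in\mathbb C$. The only twin is then $\theta-2\arctan(s/\psi_r)$.
\item A SyRM has the single twin $\theta+\pi$, unless \eqref{circle} holds with $s=0$. In that case its twins are all the constant shifts of $\theta$.
\item A WRSM has a twin if and only if $\psi_e\equiv0$ and $i_d$ is constant. The only twin is then $\theta+\pi$.
\end{itemize}
If moreover the voltage is constant, an IPMSM has no twin and a SyRM has only the twin $\theta+\pi$.
\end{corollary}

\begin{proof}
For a brushless machine, $(\mathrm C_{\pi/2})$ says that $\psi_r/z$ is constant, that is, $\psi_r=0$. For $\delta\ne\pi/2$, $(\mathrm C_\delta)$ is \eqref{circle} with $s=\psi_r\tan\delta$. Since $z$ is not constant, the trajectory determines $s$ and $\gamma$. For the SPMSM, $\PO=\psi_r$ is not of this form. This proves the first three items.

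For the WRSM, if $i_d\sin\delta+i_q\cos\delta=k$, then
\begin{equation}\label{wr}
\PO\cos\delta-j\psi_e\sin\delta=\psi_ae^{-j\delta}+jL_\Delta k .
\end{equation}
Under $(\mathrm C_\delta)$ this equals $\gamma z$ with $\gamma$ and $k$ constant. Then $\im(\gamma ze^{j\delta})=L_\Delta k\cos\delta$ is constant, so $\gamma=0$. The real part of \eqref{wr} gives $\psi_a\cos\delta\equiv0$, hence $\delta=\pi/2$, $\psi_e\equiv0$ and $i_d=k$. The converse is immediate.

For the last claim, suppose that an IPMSM or SyRM satisfies $(\mathrm C_\delta)$ with $\delta\in(0,\pi)$, $\delta\ne\pi/2$. Then $\theta$ is entire. Indeed, if $\gamma\ne0$ in \eqref{circle}, then $c\ne0$ by \eqref{cdelta}, and Proposition \ref{ext} applies. If $\gamma=0$, then $\psi_a\equiv0$ and the torque in \eqref{mech} vanishes. From \eqref{circle},
\[
L_\Delta i=(js-\psi_r)z+\gamma z^2,\qquad \psi=L_qi+\tfrac12(\gamma z^2+\bar\gamma),
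\]
and therefore
\begin{equation}\label{volt}
L_\Delta v=(R_s+j\omega L_q)(js-\psi_r)\,z+(R_s+2j\omega L_0)\,\gamma z^2 .
\end{equation}
If $v$ is constant, Lemma \ref{borel} with $Y=z$ and $h=j\omega$ shows that the coefficients of $z$ and $z^2$ vanish. Since $R_s>0$ and $\omega$ is real at real times, $\psi_r=s=\gamma=0$. Thus $i\equiv0$ in a SyRM, which is excluded.
\end{proof}

\begin{corollary}[Standstill]\label{still}
Consider an energized $\Hol_\infty$-trajectory with $\omega\equiv0$. For an SPMSM, every other constant position is a twin. The same holds for an IPMSM or SyRM with constant current; with non-constant current, the only twin is $\theta+\pi$. A WRSM has a twin if and only if $\psi_a$ is constant and $(i_d,i_q)$ stays on a straight line that is not parallel to the $d$ axis.
\end{corollary}

\begin{proof}
Take $\theta$ constant in $(\mathrm C_\delta)$, and use \eqref{wr} for the WRSM.
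\end{proof}

\begin{remark}
In \cite{K}, a sinusoid is added to the field current at standstill, with constant stator current references, in order to restore local observability. If the stator currents are indeed constant, $\psi_a$ varies. By Corollary \ref{still}, the position, including its polarity, is then unique among $\Hol_\infty$-trajectories, for any nonzero amplitude and frequency.
\end{remark}

\subsection{The complete rank criterion}

The value $\delta=0$ describes the linearized system. Call the linearization along a trajectory \emph{observable} if no nonzero variation of the initial state gives an identically zero variation of the currents. For a constant voltage, the Taylor coefficients of the output are its Lie derivatives. By analyticity, observability of the linearization is then the same as full rank of the observability matrix with Lie derivatives of all orders.

\begin{proposition}\label{rank}
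In the constant-speed model with entire voltage, the linearization is observable if and only if $(\mathrm C_0)$ fails. If the voltage is constant and $\omega\ne0$, it is observable unless $i\equiv0$ and $\psi_e\equiv0$.
\end{proposition}

\begin{proof}
By \eqref{elec}, an unobservable variation is a nonzero position variation $p_0+p_1t$ such that $(p_0+p_1t)\,\partial_\theta\Lambda$ is constant. At constant speed, \eqref{elec} is a linear equation for $\Lambda$ with entire coefficients, so $\partial_\theta\Lambda$ is entire along the trajectory. If $p_1\ne0$, evaluation at $t=-p_0/p_1$ shows that the constant is zero, whence $\partial_\theta\Lambda\equiv0$. Such a variation therefore exists exactly when $\partial_\theta\Lambda$ is constant. This is $(\mathrm C_0)$, because
\[
\partial_\theta\psi^*=-j\PO/z,\qquad \partial_\theta\psi_f=M_fi_q .
\]

Assume now $(\mathrm C_0)$, a constant voltage and $\omega\ne0$, and write $\PO=\gamma z$. This is impossible for the SPMSM. For the other brushless machines, \eqref{volt} holds with $s=0$ and gives $\psi_r=\gamma=0$, so $i\equiv0$. For the WRSM, $\im(\gamma z)=L_\Delta i_q$ is constant, so $\gamma=0$ and $\psi_a\equiv0$. Then $\psi=L_qi$, and $i=v/R_s+Be^{-R_st/L_q}$ for a constant $B$. Hence $i_q=\im(ie^{-j\theta})$ is a combination of exponentials with the distinct nonzero exponents $\pm j\omega$ and $-R_s/L_q\pm j\omega$. It is constant only if $v=B=0$. Thus $i\equiv0$ and $\psi_e=\psi_a\equiv0$.
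\end{proof}

\begin{remark}
For constant voltage and $\omega\neq0$, the rank of an energized machine is thus full even on the hypersurface where \eqref{old} fails. In the other direction, \eqref{old} does not imply global observability. The IPMSM steady state given by \eqref{circle} with $\gamma=0$, $s\neq0$ and $\omega\ne0$ satisfies \eqref{old} and has a twin.
\end{remark}

\section{Global observability of induction machines}

\subsection{IM model}

Let $\Psi_r$ be the rotor flux, $M$ the mutual inductance, $L_r$ and $R_r$ the rotor inductance and resistance, and $L_\sigma$ the leakage inductance. Put $\xi=(M/L_r)\Psi_r$, $a=R_r/L_r$ and $R=(M/L_r)^2R_r$. The model is
\begin{subequations}\label{im}
\begin{align}
\frac{d}{dt}(L_\sigma i+\xi)&=v-R_si,\label{im1}\\
\dot\xi&=(j\omega-a)\xi+Ri,\label{im2}\\
\dot\omega&=n(\xi_\alpha i_\beta-\xi_\beta i_\alpha)-b\omega-\ell,\qquad\dot\ell=0.\label{im3}
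\end{align}
\end{subequations}
The state is $(i,\xi,\omega,\ell)\in\mathbb R^6$ and the output is $i$. In this section all parameters are known, with $L_\sigma,R_s,R,a,n>0$ and $b\ge0$, and the unknown load is constant. The model of \cite{K} is the case $b=0$.

\subsection{IM observability with entire voltages}

\begin{theorem}\label{IM}
For a trajectory of \eqref{im} with entire voltage, the following are equivalent:
\begin{enumerate}
\item[(i)] another initial state gives the same current under the same voltage;
\item[(ii)] the linearization along the trajectory is not observable;
\item[(iii)] either $v$ is constant and the trajectory is an equilibrium, or $v$, $i$ and $\xi$ vanish identically.
\end{enumerate}
In particular, every non-constant entire voltage distinguishes any two states on an arbitrarily short interval.
\end{theorem}

\begin{proof}
That (iii) implies (i) and (ii) is known \cite{IR,BMR}. For constant $v$, the equilibria form a smooth curve parametrized by $\omega$, with $i=v/R_s$, $\xi=Ri/(a-j\omega)$ and $\ell$ given by \eqref{im3}. The output is the same along this curve. If $v$, $i$ and $\xi$ vanish, $\omega(0)$ is arbitrary. The two converse implications are proved together.

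\emph{Step 1: reduction.} Assume (i). By \eqref{im1}, $\xi_1-\xi_2$ is constant. If it is zero, \eqref{im2} gives $(\omega_1-\omega_2)\xi_1\equiv0$. Identical speeds would give identical states by \eqref{im3}. Hence $\xi_1\equiv0$ by analyticity, then $i\equiv0$ and $v\equiv0$, and (iii) holds. Otherwise, rotate the stator axes so that $\xi_1-\xi_2=2\varepsilon>0$, and write
\[
\xi_{1,2}=X\pm\varepsilon+jY,\qquad \omega_{1,2}=w\pm\varepsilon u,\qquad \ell_{1,2}=\ell_+\pm\varepsilon\ell_- .
\]
With $\xi=X+jY$, equation \eqref{im1} still holds. Sums and differences of the other equations give
\begin{subequations}\label{pair}
\begin{align}
0&=ju\xi+jw-a,\label{p1}\\
\dot\xi&=(jw-a)\xi+j\varepsilon^2u+Ri,\label{p2}\\
\dot w&=n(Xi_\beta-Yi_\alpha)-bw-\ell_+,\label{p3}\\
\dot u&=ni_\beta-bu-\ell_-.\label{p4}
\end{align}
\end{subequations}

Assume (ii) instead. The variation of $\xi$ is constant. If it is zero, the same argument gives (iii). Otherwise, a rotation of the axes and a real scaling of the variation make it equal to $1$. Then \eqref{pair} holds with $\varepsilon=0$, $w=\omega$ and $\ell_+=\ell$, where $u$ and $\ell_-$ are the variations of $\omega$ and $\ell$.

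It remains to show that every real solution of \eqref{im1} and \eqref{pair}, with $\varepsilon\ge0$ and $v$ entire, is constant. The components of \eqref{p1} and \eqref{p2} are
\begin{gather}
uY=-a,\qquad w=aX/Y,\label{alg}\\
\dot X=-2aX+Ri_\alpha,\qquad \dot Y=a\,\frac{X^2-\varepsilon^2-Y^2}{Y}+Ri_\beta.\label{XY}
\end{gather}

\emph{Step 2: the solution is entire.} Apply Lemma \ref{cont} to the polynomial system formed by the real components of \eqref{im1} and \eqref{p2}--\eqref{p4}. Suppose that the solution is holomorphic in a finite disc $D_r$. Relations \eqref{alg} and \eqref{XY} persist there. Let $\lambda=L_\sigma i+\xi$.

The pair $(\lambda_\alpha,X)$ solves a linear system with constant coefficients and forcing $v_\alpha$, so it is bounded. Where $|Y|\ge1$, equation \eqref{XY} then gives $|\dot Y|\le C(|Y|+|\lambda_\beta|)$. Consequently $W=|\lambda_\beta|+\max(|Y|,1)$ satisfies $dW/ds\le C'W$ almost everywhere on each radius, with $C'$ independent of the radius. Thus $Y$ and both current components are bounded. So are $w$ and $u$, by \eqref{p3} and \eqref{p4}. The solution is therefore entire. By \eqref{alg}, $Y$ has no zero, and $h=\dot Y/Y$ is entire.

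\emph{Step 3: the solution is constant.} Put $\kappa=aR/n>0$, $\mu=R\ell_-/n$ and $\eta=R\ell_+/n$. Equation \eqref{p4} with $u=-a/Y$ gives
\[
Ri_\beta=\kappa(h-b)/Y+\mu .
\]
Substitute this and $Ri_\alpha=\dot X+2aX$ into the equation for $\dot Y$, and into \eqref{p3} multiplied by $RY/n$:
\begin{align}
aX^2&=P:=(h+a)Y^2-\mu Y+a\varepsilon^2-\kappa(h-b),\label{P}\\
(Y^2+\kappa)\dot X&=X\big(2\kappa(h-b)+\mu Y-2aY^2\big)-\eta Y.\notag
\end{align}
Multiplying the second equation by $2aX$ gives $Q=-2a\eta XY$, where
\begin{align*}
Q&=(Y^2+\kappa)\dot P-2P\big(2\kappa(h-b)+\mu Y-2aY^2\big),\\
\dot P&=\big(\dot h+2h(h+a)\big)Y^2-\mu hY-\kappa\dot h .
\end{align*}
Hence $Q^2=4a\eta^2Y^2P$. Here $Q=\sum_{k=0}^4Q_kY^k$, with coefficients that are polynomials in $h$ and $\dot h$. In particular,
\begin{align*}
Q_4&=\dot h+2(h+a)(h+2a),\\
Q_0&=-\kappa^2\big[\dot h-4(h-b)(h-b-a\varepsilon^2/\kappa)\big].
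\end{align*}

Suppose that $Y$ is not constant. The product $Y^2P$ contains only the powers $Y^2$, $Y^3$ and $Y^4$. Lemma \ref{borel}, applied to the coefficients of $Y^8$ and $Y^0$, gives $Q_4\equiv Q_0\equiv0$. Eliminating $\dot h$ leaves a quadratic equation for $h$ with constant coefficients and leading coefficient $6$. So $h$ is constant. Now $Q_4=0$ requires $h\in\{-a,-2a\}$, whereas $Q_0=0$ requires $h\in\{b,\ b+a\varepsilon^2/\kappa\}\subset[0,\infty)$. This is a contradiction.

Thus $Y$ is constant. So is $X$ by \eqref{P}, and so are $u$, $w$ and $i$ by \eqref{alg} and \eqref{XY}. Finally $v=R_si$ is constant, which gives (iii).
\end{proof}

\begin{remark}
``Entire'' cannot be replaced by ``analytic'', in agreement with \cite{IR}. Take $\varepsilon>0$, $X=w=i_\alpha=0$ and $\ell_\pm=0$, and let $Y$ solve
\[
(Y^2-\kappa)\dot Y=-Y(aY^2+a\varepsilon^2+\kappa b),\qquad Y(0)\notin\{0,\pm\sqrt\kappa\}.
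\]
Define $u$, $i_\beta$ and $v$ by \eqref{alg}, \eqref{p4} and \eqref{im1}. This gives, near $0$, two indistinguishable trajectories that are not equilibria. By Theorem \ref{IM}, their analytic voltage is not entire.
\end{remark}

\section{Conclusions}

Continuation to complex time turns the global observability of sensorless drives into a question about the values that a holomorphic function can omit. The following conclusions have been obtained:
\begin{itemize}
\item For an energized SM with voltages and loads of class $\Hol_\rho$, the speed ambiguity is at most $\Gamma(1/4)^4/(2\pi^2\rho)$, and half of this for the SyRM. These bounds are optimal for the IPMSM, the SyRM and the WRSM.
\item For an energized SM with entire voltages and loads, the speed is unique, and the false positions are exactly those given by $(\mathrm C_\delta)$.
\item For the IM with known parameters, unknown constant load and entire voltage, observability fails only at the equilibria under constant voltage and when the machine carries no current and no flux.
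\end{itemize}
These are statements about exact models and measurements. Magnetic saturation, sensitivity to noise and the design of observers are not addressed.

\begin{thebibliography}{99}

\bibitem[Basic et al., 2010]{BMR}
Basic, D., Malrait, F., and Rouchon, P. (2010). Euler--Lagrange models with complex currents of three-phase electrical machines and observability issues. \emph{IEEE Trans. Automatic Control}, 55(1). arXiv:0806.0387.

\bibitem[Boldea et al., 2008]{Bol}
Boldea, I., Paicu, M. C., and Andreescu, G.-D. (2008). Active flux concept for motion-sensorless unified AC drives. \emph{IEEE Trans. Power Electronics}, 23(5).

\bibitem[Canudas de Wit et al., 2000]{CdW}
Canudas de Wit, C., Youssef, A., Barbot, J.-P., Martin, P., and Malrait, F. (2000). Observability conditions of induction motors at low frequencies. \emph{39th IEEE Conference on Decision and Control}, 2044--2049.

\bibitem[Hayman, 1964]{Hay}
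Hayman, W. K. (1964). \emph{Meromorphic Functions}. Clarendon Press, Oxford.

\bibitem[Hempel, 1979]{Hem}
Hempel, J. A. (1979). The Poincar\'e metric on the twice punctured plane and the theorems of Landau and Schottky. \emph{J. London Math. Soc. (2)}, 20:435--445.

\bibitem[Hermann and Krener, 1977]{HK}
Hermann, R. and Krener, A. J. (1977). Nonlinear controllability and observability. \emph{IEEE Trans. Automatic Control}, 22(5):728--740.

\bibitem[Ibarra-Rojas et al., 2004]{IR}
Ibarra-Rojas, S., Moreno, J., and Espinosa-P\'erez, G. (2004). Global observability analysis of sensorless induction motors. \emph{Automatica}, 40(6):1079--1085.

\bibitem[Jenkins, 1981]{Jen}
Jenkins, J. A. (1981). On explicit bounds in Landau's theorem II. \emph{Canadian J. Math.}, 33:559--562.

\bibitem[Koteich et al., 2016]{K}
Koteich, M., Duc, G., Maloum, A., and Sandou, G. (2016). Observability of sensorless electric drives. arXiv:1602.04468.

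\bibitem[Li et al., 2024]{Li}
Li, H., Nahid-Mobarakeh, B., and Emadi, A. (2024). Global observability of sensorless IPMSMs. \emph{IEEE Trans. Automatic Control}, 69:3365--3372.

\bibitem[Ortega et al., 2011]{O11}
Ortega, R., Praly, L., Astolfi, A., Lee, J., and Nam, K. (2011). Estimation of rotor position and speed of permanent magnet synchronous motors with guaranteed stability. \emph{IEEE Trans. Control Systems Technology}, 19(3).

\bibitem[Ortega et al., 2021]{O21}
Ortega, R., Yi, B., Vukosavi\'c, S., Nam, K., and Choi, J. (2021). A globally exponentially stable position observer for interior permanent magnet synchronous motors. \emph{Automatica}, 125. arXiv:1905.00833.

\bibitem[Poulain et al., 2008]{Pou}
Poulain, F., Praly, L., and Ortega, R. (2008). An observer for permanent magnet synchronous motors with currents and voltages as only measurements. \emph{47th IEEE Conference on Decision and Control}.

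\bibitem[Sussmann, 1979]{Sus}
Sussmann, H. J. (1979). Single-input observability of continuous-time systems. \emph{Mathematical Systems Theory}, 12:371--393.

\bibitem[Vaclavek et al., 2013]{Vac}
Vaclavek, P., Blaha, P., and Herman, I. (2013). AC drive observability analysis. \emph{IEEE Trans. Industrial Electronics}, 60(8):3047--3059.

\end{thebibliography}
\end{document}
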